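# NECESSARY CONDITIONS FOR OPTIMIZATION PROBLEMS WITH A NONCONVEX SET OF VARIATIONS

Claude

*Autonomous unpublished manuscript*

*Introduction.*—A proof of a multiplier rule commonly uses two facts about the variations of an optimal point: that they form a convex set, and that a few of them can be performed at the same time. In the general theorem of Halkin and Neustadt,¹ for a problem with $m$ equality and $\mu$ inequality constraints, these are separate hypotheses, and "a few" means $m+1$. We ask what is left of the multiplier rule when the first hypothesis is deleted and nothing is put in its place. The answer is a maximum principle with several linearly independent multipliers, such that each variation satisfies the usual inequality for at least one of them. For every $m\ge1$, exactly $\mu+2$ multipliers are needed in the worst case.

We also study how this number falls when $k\ge m+1$ variations can be performed together. A single multiplier is guaranteed precisely when $k\ge 2m+\mu+1$, which corrects a remark in ref. 1, but two are enough as soon as $k\ge m+\mu+1$. If the ways of performing the variations are compatible with one another, the exact number is $\max(1,m+\mu+2-k)$. Without compatibility, our upper and lower bounds differ by one when $m\ge1$ and $m+2\le k\le m+\mu$, and agree otherwise. The proofs rest on two geometric results which appear to be new: a refinement of Steinitz's theorem (Lemma 2), and a construction (Lemma 4) which also shows that the transversal theorem of Horn² and Klee³ is sharp in all dimensions, even for congruent balls.

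Bianchini and Kawski⁴ showed that variations which cannot be added do occur in control theory. Multipliers that depend on the variation are familiar from second-order conditions.⁵ The nearest geometric work known to us is that of Bonnice and Klee⁶ and Reay⁷ on Steinitz's theorem, of Bárány and Karasev⁸ on Carathéodory's theorem, and of Brandenberg and Larman,⁹ whose result amounts to the case $k=2$ of our statement on balls.

**1. Problem.**—We keep the problem of ref. 1. Real functions $\varphi_{-\mu},\dots,\varphi_0,\dots,\varphi_m$ are given on a set $L$, where $m,\mu\ge0$. A *solution* is a point $z_0$ at which $\varphi_0$ is least among the points of $L$ with $\varphi_i\le0$ for $i<0$ and $\varphi_i=0$ for $i>0$.

**2. Assumption.**—Let $M$ be an arbitrary subset of a real linear space $S$. Let $h_{-\mu},\dots,h_m$ be real functions on a convex set containing $M$ and $0$. We suppose that they vanish at $0$ and are convex for $i\le0$ and linear for $i>0$. Write $[F]$ for the convex hull of $F$, and $[F]_k$ for the union of the sets $[A]$ with $A\subset F$ and $|A|\le k$.

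A subset $Y$ of the convex hull of finitely many points of $M$ is *realizable* if there are a set $D\subset(0,1)$ and a map $\theta:Y\times D\to L$ such that

(a) $0$ is in the closure of $D$;

(b) as $\delta\to0$ in $D$, the quotients
$$r_i(y,\delta)=\frac{\varphi_i(\theta(y,\delta))-\varphi_i(z_0)-h_i(\delta y)}{\delta}$$
satisfy $\sup_Y|r_i|\to0$ for $i>0$ and $\limsup\,\sup_Y r_i\le0$ for $i\le0$; and

(c) for $i>0$ and $\delta\in D$, the function $\varphi_i(\theta(\cdot,\delta))$ is continuous on $Y$ in the Euclidean topology.

Subsets of realizable sets are realizable. We shall assume one of the following.

$(A_k)$ The set $[A]$ is realizable for every $A\subset M$ with at most $k$ elements.

$(A_k^*)$ The set $[F]_k$ is realizable for every finite $F\subset M$.

The assumption of ref. 1 is that $M$ is convex and that $(A_{m+1})$ holds for affinely independent sets of $m+1$ elements. Condition $(A_k^*)$ strengthens $(A_k)$ by asking that one map serve for finitely many simplices at once. It holds, for example, when $\theta(y,\delta)=z_0+\delta y$ and $D=(0,1)$ serve for every $A$ in $(A_k)$.

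**3. Maximum Principle.**—A *multiplier* is a nonzero vector $\alpha=(\alpha_{-\mu},\dots,\alpha_m)$ with $\alpha_i\le0$ for $i\le0$ and $\alpha_i\varphi_i(z_0)=0$ for $i<0$. The multipliers $\alpha^1,\dots,\alpha^N$ *cover* $M$ if $0$ is not in their convex hull and
$$\min_{1\le j\le N}\ \sum_{i=-\mu}^m\alpha_i^jh_i(y)\le0\qquad\text{for all }y\in M.$$
The first requirement excludes trivial choices such as a pair $\pm\alpha$. For $N=1$ we have the multiplier rule of ref. 1.

**Theorem 1.** *Let $z_0$ be a solution and let $k\ge m+1$. Then $M$ is covered by at most $N$ linearly independent multipliers, where*

(α) *$N=\max(2,\,m+\mu+3-k)$ if $(A_k)$ holds;*

(β) *$N=1$ if $(A_k)$ holds and $k\ge2m+\mu+1$;*

(γ) *$N=\max(1,\,m+\mu+2-k)$ if $(A_k^*)$ holds, or if $(A_k)$ holds and $m=0$.*

*When $k=m+1$, condition $(A_k)$ is needed only for affinely independent sets of $m+1$ elements.*

**Theorem 2.** *Let $m$ and $\mu$ be given. Each of the following occurs in some problem with $L\subset S=\mathbb R^{m+\mu+1}$, linear functions $\varphi_i=h_i$, and solution $z_0=0$.*

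(i) *For $m\ge1$: $(A_{m+1})$ holds, and no $\mu+1$ or fewer multipliers cover $M$.*

(ii) *$(A_{2m+\mu})$ holds, and no single multiplier covers $M$.*

(iii) *For any given $k$ with $1\le k\le m+\mu$: $(A_k^*)$ holds, and no $m+\mu+1-k$ or fewer multipliers cover $M$.*

(iv) *For $m\ge1$: $(A_m^*)$ holds, and no finite set of multipliers covers $M$.*

**4. Proof of the Maximum Principle.**—Call an index $i\le0$ *active* if $i=0$ or $\varphi_i(z_0)=0$. Let $p\le\mu+1$ be the number of active indices, and put $n=p+m$. Define $v(y)\in\mathbb R^p\times\mathbb R^m$ by listing first the numbers $-h_i(y)$ for active $i$, and then $h_1(y),\dots,h_m(y)$. Put
$$P=\mathbb R^p_+\times\{0\},\qquad P^*=\mathbb R_+^p\times\mathbb R^m,\qquad e=e_1+\dots+e_p,$$
where $e_1,\dots,e_n$ are the coordinate vectors. We write $\operatorname{pos}V$ for the set of nonnegative linear combinations of elements of $V$, with $\operatorname{pos}\emptyset=\{0\}$.

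An *$N$-wedge* is a **nonempty** set of the form
$$\{x:\ a^j\cdot x>0\ \text{ for } j=1,\dots,N\},$$
repetitions among the $a^j$ being allowed. It is *admissible* if all $a^j\in P^*$. If we reverse the signs of the first $p$ entries of a nonzero $a\in P^*$ and insert zeros at the inactive indices, we obtain a multiplier $\alpha$ with $\sum\alpha_ih_i(y)=a\cdot v(y)$. Moreover, the inequalities $a^j\cdot x>0$ have a common solution exactly when $0\notin[\{a^1,\dots,a^N\}]$. Our task is therefore to find an admissible $N$-wedge that misses $v(M)$.

Call $V\subset\mathbb R^n$ *improving* if it meets every admissible $1$-wedge. By separation, this means that
$$\operatorname{pos}V-P=\mathbb R^n.$$
We use the same terms in $\mathbb R^{p-j}\times\mathbb R^m$.

The first lemma combines the fixed-point argument of ref. 1 with a standard selection from parametric linear programming (compare ref. 10).

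**Lemma 1.** *Let $0\le j\le p-1$, and let $F\subset M$ be a finite set on which the first $j$ coordinates of $v$ are positive. Let $v'$ be $v$ with these coordinates deleted. If $v'(F)$ is improving, then $[F]_{n-j}$ is not realizable.*

*Proof.* Let $g_1,\dots,g_T$ list the vectors $v'(y)$, $y\in F$, and the negatives of the first $p-j$ coordinate vectors of $\mathbb R^{n-j}$. They positively span that space. Only finitely many lines in $\mathbb R^T$ occur as the space of all linear dependences of a subfamily of the $g_t$. Choose $c\in\mathbb R^T$ with positive entries and orthogonal to none of these lines.

For $u\in\mathbb R^{n-j}$, minimize $c\cdot\lambda$ on the polyhedron $\{\lambda\ge0:\sum\lambda_tg_t=u\}$. The minimizers form a nonempty compact face. This face has no edge, because the direction of an edge is one of the lines just mentioned. Hence it is a vertex $\lambda(u)$, which has at most $n-j$ nonzero entries. The minimum value is a finite sublinear, hence continuous, function of $u$. Thus $\lambda(\cdot)$ is locally bounded and has a closed graph, so it is continuous.

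For $q$ in the closed unit ball $Q$ of $\mathbb R^m$, take $u=(1,\dots,1,q)$. Let $\lambda_y(q)$ be the entry of $\lambda(u)$ belonging to $y\in F$, and put
$$\sigma(q)=\sum_{y\in F}\lambda_y(q),\qquad \eta(q)=\frac1{\sigma(q)}\sum_{y\in F}\lambda_y(q)\,y.$$
Since $p-j\ge1$, we have $\sigma>0$. The map $\eta:Q\to[F]_{n-j}$ is continuous, and $h_i(\eta(q))=q_i/\sigma(q)$ for $i>0$. By convexity, $h_i(\eta(q))\le-1/\sigma(q)$ for the active indices that were retained, and $h_i(\eta(q))\le\max_Fh_i<0$ for those that were deleted.

Suppose that $\theta$ realizes $[F]_{n-j}$. The continuous maps
$$\Phi_\delta(q)=\frac{\sigma(q)}{\delta}\,(\varphi_1,\dots,\varphi_m)\big(\theta(\eta(q),\delta)\big)$$
tend uniformly to the identity of $Q$. For small $\delta\in D$, Brouwer's theorem applied to $q\mapsto q-\Phi_\delta(q)$ gives a zero $q$ of $\Phi_\delta$. (If $m=0$, $Q$ is a point and this step is void.) The point $z=\theta(\eta(q),\delta)$ satisfies the equality constraints. For $i\le0$, since $h_i(\delta y)\le\delta h_i(y)$,
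$$\varphi_i(z)\le\varphi_i(z_0)+\delta\big(h_i(\eta(q))+o(1)\big).$$
For small $\delta$ this gives $\varphi_i(z)<\varphi_i(z_0)$ at the active indices. It gives $\varphi_i(z)<0$ at the inactive ones, since $h_i(\eta(q))\le\max_Fh_i$. This contradicts the optimality of $z_0$. ∎

**Lemma 2.** *Suppose that $K\subset\mathbb R^n$ meets every $2$-wedge. Then every $x\ne0$ is a combination, with strictly positive coefficients, of $n$ linearly independent elements of $K$.*

*Proof.* We use induction on $n$. For $n=1$, the set $K$ meets both open half-lines. Let $n\ge2$, choose $b\neq0$ with $b\cdot x=0$, and put $K'=\{y\in K:b\cdot y>0\}$.

The point $x$ is not in $\operatorname{pos}K'$, but it is in the closure of this cone. Otherwise there would be an $a$ with $a\cdot x>0$ and $a\cdot y\le0$ on $K'$. The inequalities $a\cdot y>0$, $b\cdot y>0$ would then hold at $x+tb$ for small $t>0$, and would define a $2$-wedge missing $K$.

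By Carathéodory's theorem, $\operatorname{pos}K'$ is the union of the cones $\operatorname{pos}B$ with $B\subset K'$ linearly independent. Let $r$ be the least integer for which such cones with $|B|=r$ come arbitrarily close to $x$. Then $r\ge1$, and there is a $\rho>0$ such that all such cones with $|B|<r$ have distance at least $2\rho$ from $x$.

Choose linearly independent sets $B_\nu\subset K'$ of $r$ elements such that the point $x_\nu$ of $\operatorname{pos}B_\nu$ nearest to $x$ satisfies
$$0<\varepsilon_\nu:=|x-x_\nu|<\rho,\qquad\varepsilon_\nu\to0.$$
Let $W_\nu$ be the span of $B_\nu$. Every proper face of $\operatorname{pos}B_\nu$ has distance greater than $\rho$ from $x_\nu$. Therefore
$$\text{every point of }W_\nu\text{ within }\rho\text{ of }x_\nu\text{ is a strictly positive combination of }B_\nu.\tag{1}$$
In particular, the unit vector $\tau_\nu=(x-x_\nu)/\varepsilon_\nu$ is orthogonal to $W_\nu$, and so $r<n$. Passing to a subsequence, assume that $W_\nu\to W$ and $\tau_\nu\to\tau\in W^\perp$.

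The orthogonal projection of $K$ on $W^\perp$ meets every $2$-wedge of $W^\perp$. By induction there are $w_1,\dots,w_{n-r}\in K$ whose projections form a basis of $W^\perp$ in which $\tau$ has strictly positive coordinates. Their span is complementary to $W$, hence to $W_\nu$ for large $\nu$. The decompositions
$$\tau_\nu=u_\nu+\sum_i c_{i\nu}w_i,\qquad u_\nu\in W_\nu,$$
converge to the corresponding decomposition of $\tau$. Thus the $u_\nu$ are bounded, and $c_{i\nu}>0$ for large $\nu$. Finally,
$$x=(x_\nu+\varepsilon_\nu u_\nu)+\varepsilon_\nu\sum_ic_{i\nu}w_i .$$
For large $\nu$, (1) shows that this is a strictly positive combination of the basis $B_\nu\cup\{w_1,\dots,w_{n-r}\}$. ∎

We next use Steinitz's theorem:¹¹ a set that positively spans $\mathbb R^d$ has a subset of at most $2d$ elements that does so.

**Lemma 3.** *Let $V\subset\mathbb R^p\times\mathbb R^m$, where $p\ge1$.*

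(a) *If $V$ is improving, it has an improving subset of at most $2m+p$ elements.*

(b) *If $V$ meets every admissible $2$-wedge, it has an improving subset of at most $m+p$ elements.*

*Proof.* Put $K=V-P$. It suffices to find the subset in $K$, since an improving set remains improving when elements of $P$ are added to its points.

(a) We have $e\in\operatorname{pos}V-P$ and $e\notin-P$, so $e\in\operatorname{pos}K$. Write $e$ as a strictly positive combination of a linearly independent set $B\subset K$, and let $U$ be the span of $B\cup P$. The cone $\operatorname{pos}B-P$ contains $\mathbb R_+e-P$, which is the span of $P$. Hence it contains $-e$, and therefore $-B$. So it equals $U$.

Let $d\le m$ be the codimension of $U$; then $|B|\le n-d$. The image of $V$ positively spans $\mathbb R^n/U$, so the images of at most $2d$ of its elements do. Together with $B$, these form an improving set of at most $n+d\le 2m+p$ elements.

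(b) Let $\Omega$ be any $2$-wedge. The set $\Omega+P$ is an open convex cone invariant under translation by a subspace of codimension at most two. Hence it is either $\mathbb R^n$ or a $2$-wedge. In the latter case it is admissible, being stable under addition of $P$. In both cases $V$ meets $\Omega+P$, so $K$ meets $\Omega$. By Lemma 2, the set $B$ in part (a) can be taken to be a basis of $\mathbb R^n$, and then $d=0$. ∎

We can now prove Theorem 1. In case (β), Lemma 1 with $j=0$ shows that $v(M)$ has no improving subset of at most $2m+p$ elements. By Lemma 3(a), it misses an admissible $1$-wedge.

In the other cases put $j=\max(0,n-k)$. Then $n-j\le k$, and $j\le p-1$ because $k\ge m+1$. Take the points of $v(M)$ whose first $j$ coordinates are positive, delete these coordinates, and call the resulting set $V'\subset\mathbb R^{p-j}\times\mathbb R^m$.

Under $(A_k)$, Lemma 1 shows that $V'$ has no improving subset of at most $n-j$ elements. So $V'$ misses an admissible $2$-wedge by Lemma 3(b), and, if $m=0$, an admissible $1$-wedge by Lemma 3(a). Under $(A_k^*)$, Lemma 1 shows that $V'$ has no finite improving subset at all, so it misses an admissible $1$-wedge by Lemma 3(a).

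Two vectors defining a wedge are either linearly independent or positively proportional, and in the second case we discard one. Restore the first $j$ coordinates as zeros and adjoin $e_1,\dots,e_j$. We obtain at most $j+2$ vectors in case (α), and $j+1$ in case (γ). They are linearly independent, lie in $P^*$, and define a wedge missing $v(M)$. Since $p\le\mu+1$, the stated bounds follow.

For the last assertion, note that if $|F|\le m+1$ and $v'(F)$ is improving, then $F$ is nonempty and its image under $(h_1,\dots,h_m)$ positively spans $\mathbb R^m$. So $F$ consists of $m+1$ affinely independent points. These are the only sets to which $(A_{m+1})$ was applied. ∎

**5. Proof of Sharpness.**—Now $p=\mu+1$ and $S=\mathbb R^n$. We choose the linear functions $\varphi_i=h_i$ so that $v$ is the identity. Then $0$ is a solution whenever $L\cap P=\{0\}$. All constraints are active at $0$, so $N$ or fewer multipliers cover $M$ if and only if $M$ misses an admissible $N$-wedge. There are two ways to obtain $L$ from $M$.

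(I) Suppose that $[M]_k\cap P=\emptyset$. Take $L=\{\delta y:0\le\delta<1,\ y\in[M]_k\}$, $D=(0,1)$, and $\theta(y,\delta)=\delta y$. Then $0$ is a solution and $(A_k^*)$ holds.

(II) Suppose that $M$ has no improving subset of at most $k$ elements. For each $A\subset M$ with $|A|\le k$, choose a nonzero $a_A\in P^*$ with $a_A\cdot y\le0$ on $A$. Put
$$\theta_A(y,\delta)=\delta y-\delta^2a_A\qquad(y\in[A],\ 0<\delta<1).$$
Let $L$ consist of $0$ and all these points. None of the latter lies in $P$, because $a_A\cdot\theta_A(y,\delta)<0$. So $0$ is a solution and $(A_k)$ holds.

*Proof of (i).* Choose $\kappa>0$ so small that the open cone
$$\Gamma=\{w\in\mathbb R^p:\operatorname{dist}(w,\mathbb R^p_+)>\kappa|w|\}$$
contains every nonzero vector whose coordinates have nonpositive sum. Then $\Gamma$ meets every wedge in $\mathbb R^p$ defined by at most $p-1$ inequalities. Indeed, the closure of such a wedge contains a line through $0$, hence a point of the open set $\Gamma$.

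Choose a sequence $(w_\nu,q_\nu)$ dense in $\Gamma\times\mathbb R^m$ such that any $m$ of the $q_\nu$ are linearly independent. Then choose numbers $R_\nu\ge\nu$ successively, so large that
$$\sum_{i=1}^m|\lambda_i|\,R_{\nu_i}|w_{\nu_i}|<\kappa R_\nu|w_\nu|\tag{2}$$
whenever $\nu_1<\dots<\nu_m<\nu$ and $q_\nu+\sum\lambda_iq_{\nu_i}=0$. The indices determine the $\lambda_i$, so there are finitely many conditions on each $R_\nu$. Let
$$M=\{e\}\cup\{(R_\nu w_\nu,q_\nu):\nu\ge1\}.$$

Suppose that $A\subset M$ is improving and $|A|\le m+1$. Its projection positively spans $\mathbb R^m$, so $A$ consists of $m+1$ terms of the sequence. Since $e\in\operatorname{pos}A-P$, a nontrivial nonnegative combination of these terms lies in $P$. Its $\mathbb R^m$-component vanishes, so all its coefficients are nonzero. Normalize the coefficient of the largest index $\nu$ to be $1$. By (2), the $\mathbb R^p$-component is within $\kappa R_\nu|w_\nu|$ of $R_\nu w_\nu$, and so is not in $\mathbb R_+^p$. This contradiction shows that (II) applies with $k=m+1$.

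Consider an admissible $p$-wedge, defined by vectors $(b^j,c^j)\in\mathbb R^p_+\times\mathbb R^m$. If all the $b^j$ are nonzero, it contains $e$. Otherwise at most $p-1$ of them are nonzero. These have positive inner product with $(1,\dots,1)$, hence with some $w\in\Gamma$. Since the wedge is nonempty, there is also a $q$ with $c^j\cdot q>0$ whenever $b^j=0$. Along a subsequence with $(w_\nu,q_\nu)\to(w,q)$, the points $(R_\nu w_\nu,q_\nu)$ eventually lie in the wedge. Thus $M$ meets every admissible $p$-wedge. ∎

*Proof of (ii).* The set $M=\{e_1,\dots,e_p,\pm e_{p+1},\dots,\pm e_n\}$ is improving and has $2m+\mu+1$ elements. A subset that omits an element $a$ is not improving, since $a\in P^*$ and $a\cdot y\le0$ for all other $y\in M$. Apply (II). ∎

For (iii) we need the following construction. The forbidden configurations are removed one class at a time, as in constructions of large sets avoiding a pattern (for example, ref. 12).

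**Lemma 4.** *For $1\le k\le d$ there is a compact set $X$ of unit vectors in $\mathbb R^d$ such that*

(a) *$0\notin[X]_k$; and*

(b) *for every $k$-dimensional subspace $W$ and every nonzero $u\in W$, some $y\in X\cap W$ has $y\cdot u>0$.*

*Proof.* Let $\Theta$ be the compact metric space of pairs $(W,u)$, where $W$ is a $k$-dimensional subspace and $u\in W$ is a unit vector. Given $k$ such subspaces, a generic linear map $\pi:\mathbb R^d\to\mathbb R^k$ is bijective on each of them, and hence on all nearby subspaces. Using a Lebesgue number of the resulting open cover of $\Theta^k$, cover $\Theta$ by nonempty compact sets $\Theta_1,\dots,\Theta_T$ so small that:

- for any $k$ or fewer of these sets, a single map $\pi$ is bijective on every $W$ occurring in them;
- the vectors $u$ occurring in $\Theta_t$ lie in an open cone $G_t$, any two points of which have positive inner product.

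We shall shrink the open cones $G_t$ finitely many times, always preserving the property
$$G_t\cap W\ne\emptyset\qquad\text{for all }(W,u)\in\Theta_t.\tag{3}$$
Fix a dense sequence $w_1,w_2,\dots$ in $\mathbb R^k$, any $k$ terms of which are linearly independent.

Let $I$ be a nonempty set of at most $k$ indices, and let $\pi$ be a map that serves for the $\Theta_t$, $t\in I$. For $t\in I$ and $(W,u)\in\Theta_t$, the set $\pi(G_t\cap W)$ is nonempty and open, so it contains some $w_\nu$. The unit vector in the direction $(\pi|_{W'})^{-1}w_\nu$ depends continuously on $W'$. It stays in $G_t$ as $(W',u')$ ranges over a compact neighborhood of $(W,u)$ in $\Theta_t$. Finitely many such neighborhoods cover $\Theta_t$. We obtain a compact set $Z_t\subset G_t$ of unit vectors which meets every $W$ occurring in $\Theta_t$, and each point of which is sent by $\pi$ to a positive multiple of some $w_\nu$.

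Put $Z=\bigcup_{t\in I}Z_t$. The map $\pi$ sends each point of $[Z]_k$ to a nontrivial nonnegative combination of at most $k$ distinct $w_\nu$. Hence the compact set $[Z]_k$ does not contain $0$. The same is true when $Z$ is replaced by a small open neighborhood, and therefore when it is replaced by the set $Z'$ of positive multiples of the points of that neighborhood. For $t\in I$, replace $G_t$ by $G_t\cap Z'$. This cone still contains $Z_t$, so (3) is preserved. We now have
$$0\notin\Big[\bigcup_{t\in I}G_t\Big]_k,$$
and later shrinking cannot destroy this property.

Treat all the sets $I$ in turn. Any $k$ points of $\bigcup_tG_t$ lie in a union of at most $k$ of the cones, so at the end $0\notin[\bigcup_tG_t]_k$. Construct once more a compact set $Z_t$ as above in each final cone $G_t$, and let $X=\bigcup_tZ_t$. Then (a) holds. If $(W,u)\in\Theta_t$ and $y\in Z_t\cap W$, both $u$ and $y$ lie in the original cone $G_t$, and so $y\cdot u>0$. ∎

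*Proof of (iii).* Apply Lemma 4 in the hyperplane $E=e^\perp$, which has dimension $n-1\ge k$. Since $E\cap P=\{0\}$, the compact set $[X]_k$ has positive distance from $P$. Let $\varepsilon>0$ be less than this distance, and let $M$ be the open $\varepsilon$-neighborhood of $X$ in $\mathbb R^n$. Then $[M]_k\cap P=\emptyset$, and (I) applies.

Let $\Omega$ be an $(n-k)$-wedge and let $u\in\Omega$. The common kernel $U$ of the functionals defining $\Omega$ has dimension at least $k$ and does not contain $u$. Hence $(U+\mathbb Ru)\cap E$ contains a $k$-dimensional subspace $W$. The coefficient of $u$ is a linear functional on $W$, and by Lemma 4(b) it is nonnegative at some $y\in X\cap W$. Thus $y$ lies in $U+\mathbb R_+u$, which is contained in the closure of $\Omega$. Since $M$ is a neighborhood of $y$, it meets $\Omega$. Finally, $n-k=m+\mu+1-k$. ∎

*Proof of (iv).* Let $M$ be a dense sequence in $\mathbb R^n$ such that the $\mathbb R^m$-components of any $m$ terms are linearly independent. Then $M$ meets every wedge, and (I) applies with $k=m$. ∎

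**6. Remarks.**—In §5 of ref. 1 it is stated that the convexity of $M$ may be omitted, with no change in the conclusion, if the sets of at most $2m$ elements can be realized. Theorem 2(ii) shows that this count is too small. The simplest instance with an equality constraint has $m=1$, $\mu=0$, and $M=\{(1,0),(0,1),(0,-1)\}$. By Theorem 1(β), the correct count for the existence of a single multiplier is $2m+\mu+1$. The main theorem of ref. 1 is not affected. We have not considered its second part, in which the convex $h_i$ are replaced by linear minorants.

Theorems 1 and 2 determine the worst-case number of multipliers under $(A_k^*)$ for every $k\ge m+1$. Under $(A_k)$, with $k\ge m+1$, they determine it when $m=0$, when $k=m+1$, and when $k\ge m+\mu+1$. In particular, for $m\ge1$ and $k=m+1$, compatibility saves exactly one multiplier. In the remaining range, $m\ge1$ and $m+2\le k\le m+\mu$, the number is either $m+\mu+2-k$ or $m+\mu+3-k$. We have not decided which.

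Taking $x$ in Lemma 2 to be the negative of a nonzero point of $K$ gives the following alternative. *For every $K\subset\mathbb R^n$, either the origin is interior to a simplex with vertices in $K$, or $K$ misses a $2$-wedge.* This is an analogue, for Steinitz's theorem, of Fenchel's refinement of Carathéodory's theorem (see ref. 8). It explains why a second multiplier reduces the number of variations required from $2m+\mu+1$ to at most $m+\mu+1$.

**7. Two Applications.**—Suppose first that all the $h_i$ are linear on $S$. Following the terminology of ref. 8, call $M$ *$r$-convex* if all its linear images in $\mathbb R^r$ are convex. If $\alpha^1,\dots,\alpha^r$ cover such a set (repetitions being allowed), then
$$\Big\{\Big(\sum_i\alpha_i^1h_i(y),\dots,\sum_i\alpha_i^rh_i(y)\Big):y\in M\Big\}$$
is convex and misses the open positive orthant. By separation, a convex combination of the $\alpha^j$ covers $M$ by itself. Thus, for $k\ge m+1$, a single multiplier exists

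- under $(A_k)$, if $M$ is $r$-convex with $r=\max(2,\,m+\mu+3-k)$;
- under $(A_k^*)$, if $M$ is $r$-convex with $r=\max(1,\,m+\mu+2-k)$.

For linear $h_i$, the convexity assumed in ref. 1 can therefore be weakened to $(\mu+2)$-convexity. As another example, the image of a real linear space under a homogeneous quadratic map is $2$-convex, because the joint range of two real quadratic forms is convex.¹³ For such a set of variations $(A_{m+\mu+1})$ gives a single multiplier. Corollary 2.4 of ref. 8 is a similar exchange between convexity and cardinality for points of a convex hull. Under $(A_k)$ the equality constraints require interior points, and it is these that Lemma 2 supplies.

The second application concerns transversals. Let $1\le k\le d$. Horn² and Klee³ showed that if any $k$ or fewer members of a family of compact convex sets in $\mathbb R^d$ have a common point, then some flat of dimension $d-k+1$ meets them all. This flat may even be chosen to contain any prescribed flat of dimension $d-k$. One might expect that giving up this freedom would lower the dimension, but it does not.

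**Corollary.** *For $1\le k\le d$ there is a finite family of congruent closed balls in $\mathbb R^d$, any $k$ or fewer of which have a common point, such that no flat of dimension $d-k$ meets them all.*

*Proof.* Take $X$ from Lemma 4, choose $\rho\in(0,1)$ with $|w|\ge\rho$ on $[X]_k$, and put $R=\sqrt{1-\rho^2}$. Given at most $k$ points of $X$, let $w$ be the point of their convex hull nearest to $0$. Each of these points $y$ satisfies $y\cdot w\ge|w|^2$, so $|y-w|^2\le1-|w|^2\le R^2$. Hence the balls of radius $R$ about them all contain $w$.

A flat of dimension $d-k$ has the form $z+W^\perp$, where $\dim W=k$ and $z\in W$. By Lemma 4(b), some $y\in X\cap W$ has $y\cdot z\le0$. Its distance from the flat is $|y-z|\ge1$. It suffices to take the balls of radius $R$ about the points of a finite $(1-R)/2$-net in $X$. ∎

For $k=2$ the Corollary follows from the bodies of constant breadth without circular projections constructed by Brandenberg and Larman,⁹ who extended examples of Eggleston and Weissbach for $d=3$. We have not found the general case in the literature.

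---

¹ Halkin, H., and L. W. Neustadt, "General necessary conditions for optimization problems," *Proc. Natl. Acad. Sci. USA*, **56**, 1066–1071 (1966).

² Horn, A., "Some generalizations of Helly's theorem on convex sets," *Bull. Amer. Math. Soc.*, **55**, 923–929 (1949).

³ Klee, V., "On certain intersection properties of convex sets," *Canad. J. Math.*, **3**, 272–275 (1951).

⁴ Bianchini, R. M., and M. Kawski, "Needle variations that cannot be summed," *SIAM J. Control Optim.*, **42**, 218–238 (2003).

⁵ Levitin, E. S., A. A. Milyutin, and N. P. Osmolovskii, "Conditions of high order for a local minimum in problems with constraints," *Russian Math. Surveys*, **33**, no. 6, 97–168 (1978).

⁶ Bonnice, W., and V. Klee, "The generation of convex hulls," *Math. Ann.*, **152**, 1–29 (1963).

⁷ Reay, J. R., *Generalizations of a Theorem of Carathéodory*, Mem. Amer. Math. Soc., no. 54 (1965).

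⁸ Bárány, I., and R. Karasev, "Notes about the Carathéodory number," *Discrete Comput. Geom.*, **48**, 783–792 (2012); arXiv:1112.5942.

⁹ Brandenberg, R., and D. Larman, "Dark clouds on spheres and totally non-spherical bodies of constant breadth," *Beiträge Algebra Geom.*, **44**, 531–538 (2003).

¹⁰ Walkup, D. W., and R. J.-B. Wets, "Lifting projections of convex polyhedra," *Pacific J. Math.*, **28**, 465–475 (1969).

¹¹ Steinitz, E., "Bedingt konvergente Reihen und konvexe Systeme," *J. Reine Angew. Math.*, **143**, 128–175 (1913); **144**, 1–40 (1914); **146**, 1–52 (1916).

¹² Keleti, T., "A 1-dimensional subset of the reals that intersects each of its translates in at most a single point," *Real Anal. Exchange*, **24**, 843–844 (1998/99).

¹³ Dines, L. L., "On the mapping of quadratic forms," *Bull. Amer. Math. Soc.*, **47**, 494–498 (1941).
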